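# Exact worst-case exponents for multiobjective proximal gradient methods with objective-dependent metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

When the smooth and nonsmooth parts of every objective are convex, the multiobjective proximal gradient method reduces the standard merit function at the rate $O(R/N)$. Here $R$ generalizes the squared initial distance to the solution set. We determine the exact order that replaces this rate when the proximal term may depend on the objective and on the iteration.

For $m$ convex objectives and proximal kernels with condition number at most $\kappa$, the worst case over all dimensions is $\Theta(RN^{-\alpha_m(\kappa)})$. The exponent is explicit and strictly decreasing in $m$. For one objective it equals $2\sqrt\kappa/(1+\kappa)$, which gives the exact order of the proximal point method with arbitrary uniformly bounded metrics.

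We also treat the original fixed-metric method on convex objectives whose smooth parts need not be convex. If the number of objectives is unrestricted, its exact exponent is $\lim_{m\to\infty}\alpha_m(\kappa)$. The examples attaining this exponent have convex nonsmooth parts when the smooth parts are required to be concave, and weakly convex ones otherwise.

## 1 Introduction

In multiobjective optimization, several criteria have to be reduced with a single decision variable. We study the problem

$$\min_{x\in\mathbf R^n}\ F(x):=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i, \tag{1}$$

where $f_i\colon\mathbf R^n\to\mathbf R$ is continuously differentiable and $F_i\colon\mathbf R^n\to\mathbf R\cup\{\infty\}$ is closed, proper and convex. Progress is measured by the merit function

$$w(x):=\sup_{y\in\mathbf R^n}\min_{i\in\{1,\dots,m\}}\{F_i(x)-F_i(y)\},$$

whose zeros are the weakly Pareto optimal points.

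Tanabe [15] used $w$ to analyze the proximal gradient method of [16] and obtained the order $1/N$ on bounded level sets. Tanabe, Fukuda and Yamashita [17] replaced the size of the level set by a constant $R$, which for $m=1$ is the squared distance from the starting point to the solution set. Recent analyses such as [10] use the same constant. The convex-case theorems of [15, 17] are worded for convex $F_i$, but their proofs use the convexity of both $f_i$ and $g_i$. They also use one quadratic term for all objectives and iterations.

Newton-type methods [1, 6] instead give each objective its own matrix. Even for $m=1$, the $O(1/N)$ bounds that we know for variable metrics either restrict how the metrics change [2, 13], as the convergence theory of [4] does, or involve the size of a level set [9]. The multiobjective lower bounds in [14] are obtained by embedding scalar problems, so they do not detect the interaction of several metrics.

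In this paper, we find the exact order in terms of $R$ when only a condition number $\kappa>1$ is prescribed. For $m\in\{1,2,\dots\}\cup\{\infty\}$, define

$$\theta:=\frac12+\frac1{2m},\qquad \sigma:=1+\frac{\sqrt{1+\theta(\kappa-1)}-1}{\theta},\qquad \alpha_m(\kappa):=\frac{2\sigma}{1+\sigma^2}. \tag{2}$$

Then $\sigma=\sqrt\kappa$ for $m=1$, $\sigma=\sqrt{2\kappa+2}-1$ for $m=\infty$, and

$$1>\frac{2\sqrt\kappa}{1+\kappa}=\alpha_1(\kappa)>\alpha_2(\kappa)>\dots>\alpha_\infty(\kappa)>0 .$$

For example, $\alpha_1(7)\approx0.661$, $\alpha_2(7)\approx0.635$ and $\alpha_\infty(7)=3/5$. We prove the following under the assumptions of Sect. 2.

1. The merit function is $O(RN^{-\alpha_m(\kappa)})$, with a constant independent of $m$ and $n$ (Theorem 3.1).
2. For every finite $m$, this order is attained by suitable variable metrics, already with $f_i=0$ (Theorem 4.1).
3. The fixed-metric method of [16] attains the order $RN^{-\alpha_\infty(\kappa)}$ with $N$ objectives, if only the sums $F_i$ are required to be convex (Theorem 4.2). This determines its exact exponent, uniformly in $m$, for convex $F_i$ with concave $f_i$ and convex $g_i$ (Corollary 4.1).

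The examples depend on $N$ and have dimension at most $N+1$. Thus the lower bounds concern uniform guarantees, not the asymptotic behavior on one fixed problem. To our knowledge, the exponents are new, including the one for $m=1$.

Our upper bound balances a growing distance against a decreasing error. This idea appears in the analysis of greedy approximation by DeVore and Temlyakov [5]; see [8] for sharp rates in that setting. Our examples prescribe the iterates and then interpolate convex functions, as in performance estimation [18].

Sect. 2 describes the method and the assumptions. The upper bound is proved in Sect. 3 and the lower bounds in Sect. 4. Sect. 5 lists the cases that remain open.

## 2 Preliminaries

Inequalities between vectors are componentwise, and $\operatorname{dom}F:=\bigcap_i\operatorname{dom}F_i$. A point $x\in\operatorname{dom}F$ is *weakly Pareto optimal* if no $y$ satisfies $F(y)<F(x)$. We write $X^*$ for the set of such points.

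For $a<b$, let $\mathcal K(a,b)$ be the set of differentiable $h\colon\mathbf R^n\to\mathbf R$ such that $h-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-h$ are convex. We put

$$D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$

We use two classical facts.

**Lemma 2.1.** *[11, Theorem 2.1.5] If $\varphi\in\mathcal K(0,\rho)$, then $\nabla\varphi$ is $\rho$-Lipschitz and $D_\varphi(y,x)\ge\|\nabla\varphi(y)-\nabla\varphi(x)\|^2/(2\rho)$ for all $x,y$.*

**Lemma 2.2.** *[12, Theorem 21.1] Let $\Psi_1,\dots,\Psi_m$ be finite and convex on a convex set $C$, with $\max_i\Psi_i\ge c$ on $C$. Then there is $\lambda\ge0$ with $\sum_i\lambda_i=1$ such that $\sum_i\lambda_i\Psi_i\ge c$ on $C$.*

The method is the following.

**Algorithm 2.1** (Proximal gradient method with objective-dependent metrics)**.**

*Step 1:* Take $x^0\in\operatorname{dom}F$ and put $k:=0$.

*Step 2:* Select symmetric matrices $B_1^k,\dots,B_m^k$, and let $d^k$ minimize

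$$\max_{i}\Big\{\langle\nabla f_i(x^k),d\rangle+g_i(x^k+d)-g_i(x^k)+\tfrac12\langle B_i^kd,d\rangle\Big\}.$$

*Step 3:* Put $x^{k+1}:=x^k+d^k$, increase $k$ by one, and return to Step 2.

The choice $B_i^k=\ell I$ gives the method without line searches of [15, 16, 17]. If also $g_i=0$, then $d^k$ is a multiple of the steepest descent direction of [7].

In terms of the *kernels* $h_i^k(x):=\frac12\langle B_i^kx,x\rangle-f_i(x)$, the iteration reads

$$x^{k+1}=\operatorname*{argmin}_y\max_i\Psi_i^k(y),\qquad \Psi_i^k(y):=F_i(y)-F_i(x^k)+D_{h_i^k}(y,x^k). \tag{3}$$

**Assumption 2.1.** *There are $0<a<b$ such that $h_i^k\in\mathcal K(a,b)$ for all $i$ and $k$. We write $\kappa:=b/a$ and $\rho:=\kappa-1$.*

Under this assumption each $\Psi_i^k$ is closed and strongly convex, so (3) has a unique solution. The assumption holds, for instance, in the following cases.

- Each $f_i$ is convex with an $L$-Lipschitz gradient, and $(a+L)I\preceq B_i^k\preceq bI$.
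- Each $f_i$ belongs to $\mathcal K(\underline L,\overline L)$, and $B_i^k=\ell I$ with $\ell>\overline L$. Here $a=\ell-\overline L$ and $b=\ell-\underline L$.

The next condition is Assumption 5.1 of [17].

**Assumption 2.2.** *Let $\Omega:=\{x\mid F(x)\le F(x^0)\}$. Every $x\in\Omega$ admits $x^*\in X^*$ with $F(x^*)\le F(x)$, and*

$$R:=\sup_{F^*\in F(X^*\cap\Omega)}\ \inf_{z:\,F(z)=F^*}\|z-x^0\|^2<\infty .$$

Finally, we abbreviate $\alpha:=\alpha_m(\kappa)$ and $M:=1/\alpha-1$. From (2),

$$\theta(\sigma-1)^2+2\sigma=\kappa+1,\qquad 1<\sigma<\kappa,\qquad M=\frac{(\sigma-1)^2}{2\sigma}. \tag{4}$$

## 3 Convergence rate of the proximal gradient method

In this section, $m$ is finite. Dividing all functions and matrices by $a$ does not change the iterates, so the lemmas are stated for $a=1$.

### 3.1 Estimates for one iteration

We begin with a scalar inequality, which is the source of the exponent. Define

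$$G(s):=\sqrt{1+(\kappa+1)s}-1-s,\qquad s\in[0,\rho].$$

**Lemma 3.1.** *The function $G$ is nonnegative, and there is $\beta\in(0,1)$ such that, for all $s\in[0,\rho]$ and $\nu,\eta>0$,*

$$\frac{G(s)}{\nu+\eta}\le M\left[(1-\beta)\frac{1+s/2}{\nu}+\frac\beta m\cdot\frac{s/2}{\eta}\right].$$

*Proof.* Put $y:=\sqrt{1+(\kappa+1)s}\in[1,\kappa]$. Then $G(s)=(y-1)(\kappa-y)/(\kappa+1)\ge0$. The inequality $y\le(\sigma^2+y^2)/(2\sigma)$ and (4) give

$$G(s)\le M(1+\theta s),$$

with equality at $s_*:=(\sigma^2-1)/(\kappa+1)\in(0,\rho)$. Let

$$\beta:=\frac{s_*}{2m(1+\theta s_*)},\qquad P(s):=\Big(\frac{1+s/2}{1-\beta}\Big)^{1-\beta}\Big(\frac{s}{2m\beta}\Big)^{\beta}.$$

The weighted arithmetic–geometric mean inequality gives $P(s)\le1+\theta s$, again with equality at $s_*$. Hence $G$ and $MP$ have the same value and derivative at $s_*$.

As a function of $\log s$, $\log P$ is convex. On the other hand, $\log G$ is concave in $\log s$ for $0<s<\rho$, because

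$$\frac{sG'(s)}{G(s)}=\frac{y+1}{2y}-\frac{y-1/y}{2(\kappa-y)}$$

decreases in $y$. Their common tangent separates them, so $G\le MP$ on $[0,\rho]$.

Since $\nu+\eta\ge(\nu/(1-\beta))^{1-\beta}(\eta/\beta)^\beta$, we obtain

$$\frac{G(s)}{\nu+\eta}\le M\Big(\frac{1+s/2}{\nu}\Big)^{1-\beta}\Big(\frac{s}{2m\eta}\Big)^{\beta}.$$

One more use of the arithmetic–geometric mean inequality proves the claim. □

The next lemma shows that a step can move away from a better point only if some objective decreases by an additional amount.

**Lemma 3.2.** *Let Assumption 2.1 hold with $a=1$. Fix $k$ and write $x:=x^k$, $x^+:=x^{k+1}$, $d:=d^k$. There are a vector $q$, weights $\lambda_i\ge0$ with sum one, and numbers $s_i\in[0,\rho\|d\|^2]$ such that the following hold with $s:=\sum_i\lambda_is_i$.*

1. *$\sum_i\lambda_i(F_i(x^+)-F_i(z))\le\langle q,z-x^+\rangle$ for all $z\in\operatorname{dom}F$.*
2. *$F_i(x)-F_i(x^+)\ge\|d\|^2+s/2+s_i/2$ for all $i$.*
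3. *$\langle q,d\rangle\ge\|d\|^2+s$ and $\|q\|\le\kappa\|d\|$.*
4. *$2\langle q,z-x^+\rangle\le\kappa\|z-x\|^2-\|z-x^+\|^2$ for all $z$.*
5. *If $d\ne0$, then $2\langle d,X\rangle\langle-q,X\rangle\le\|d\|^2G(s/\|d\|^2)\|X\|^2$ for all $X\in\mathbf R^n$.*

*Proof.* We omit the superscript $k$. Let $-u$ be the optimal value of (3). By Lemma 2.2, there are weights $\lambda_i$ such that $x^+$ minimizes $\sum_i\lambda_i\Psi_i$ on $\operatorname{dom}F$, with value $-u$. Define

$$p_i:=\nabla h_i(x^+)-\nabla h_i(x)-d,\qquad s_i:=\frac{\|p_i\|^2}{\rho},\qquad p:=\sum_i\lambda_ip_i,\qquad q:=d+p .$$

With $h:=\sum_i\lambda_ih_i$, we have $q=\nabla h(x^+)-\nabla h(x)$. Statement 1 is the first-order condition at $x^+$ along the segment $[x^+,z]$, combined with the convexity of the $F_i$.

Lemma 2.1, applied to $h_i-\frac12\|\cdot\|^2$, gives $\|p_i\|\le\rho\|d\|$ and

$$\min\{D_{h_i}(x^+,x),\,D_{h_i}(x,x^+)\}\ge\tfrac12\|d\|^2+\tfrac12s_i. \tag{5}$$

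Since $\langle q,d\rangle=D_h(x^+,x)+D_h(x,x^+)$, statement 3 follows.

Statement 1 with $z=x$ yields

$$u\ge\langle q,d\rangle-D_h(x^+,x)=D_h(x,x^+)\ge\tfrac12\|d\|^2+\tfrac12s .$$

Together with $\Psi_i(x^+)\le-u$ and (5), this proves statement 2.

Statement 4 follows from the three-point identity [3],

$$\langle q,z-x^+\rangle=D_h(z,x)-D_h(z,x^+)-D_h(x^+,x).$$

For statement 5, take $c:=(\|q\|/\|d\|)^{1/2}>0$. Then

$$4\langle d,X\rangle\langle-q,X\rangle\le\langle cd-q/c,X\rangle^2\le2\big(\|d\|\|q\|-\langle d,q\rangle\big)\|X\|^2 .$$

Put $t:=\langle p,d\rangle/\|d\|^2$ and $\bar s:=s/\|d\|^2$. We have $t\ge\bar s$ by statement 3, and $\|p\|^2\le\rho s$ by convexity of the squared norm. Therefore

$$\frac{\|d\|\|q\|-\langle d,q\rangle}{\|d\|^2}\le\sqrt{1+2t+\rho\bar s}-1-t\le G(\bar s),$$

because the middle expression is nonincreasing in $t\ge0$. □

### 3.2 The upper bound

For a fixed $z\in\operatorname{dom}F$, write

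$$e_k:=\min_i\{F_i(x^k)-F_i(z)\},\qquad r_k:=\|x^k-z\|.$$

The sequence $\{e_k\}$ is nonincreasing, but $\{r_k\}$ may grow. To control this growth, we split the remaining decrease of each objective into a common part and an individual part.

**Lemma 3.3.** *Let Assumption 2.1 hold with $a=1$, and let $r_0=1$. If $N\ge1$ and $e_N>0$, then $e_1\le\kappa/2$ and*

$$r_N^2\le\kappa\,(\kappa^2/e_N)^M .$$

*Proof.* Statements 1 and 4 of Lemma 3.2 for $k=0$ give

$$r_1^2+2e_1\le\kappa. \tag{6}$$

Attach the superscript $k$ to the quantities of that lemma. For $1\le k\le N$, define

$$\nu_k:=\frac{e_N}2+\sum_{j=k}^{N-1}\Big(\|d^j\|^2+\frac{s^j}2\Big),\qquad \eta_{i,k}:=\frac{e_N}2+\sum_{j=k}^{N-1}\frac{s_i^j}2,\qquad E_k:=\nu_k^{1-\beta}\prod_{i=1}^m\eta_{i,k}^{\beta/m}.$$

Summing statement 2 shows that

$$F_i(x^k)-F_i(z)\ge\nu_k+\eta_{i,k}\quad\text{for all } i. \tag{7}$$

In particular, $\sum_{j=1}^{N-1}\|d^j\|^2\le\nu_1\le e_1$. Since $s_i^j\le\rho\|d^j\|^2$, we also have $\eta_{i,1}\le\kappa e_1/2$. Thus $\{E_k\}$ is nonincreasing, $E_1\le\kappa^2/2$ and $E_N=e_N/2$.

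Fix $1\le k<N$, and put $X:=x^k-z$ and $\eta:=\sum_i\lambda_i^k\eta_{i,k}$. Statements 1 and 3, together with (7), imply

$$\begin{aligned}\langle-q^k,X\rangle&=\langle q^k,z-x^{k+1}\rangle+\langle q^k,d^k\rangle\\&\ge\nu_{k+1}+\sum_i\lambda_i^k\eta_{i,k+1}+\|d^k\|^2+s^k=\nu_k+\eta .\end{aligned}$$

If $\langle d^k,X\rangle>0$, statement 5 and Lemma 3.1 now give

$$\begin{aligned}2\langle d^k,X\rangle&\le Mr_k^2\left[(1-\beta)\frac{\|d^k\|^2+s^k/2}{\nu_k}+\frac\beta m\cdot\frac{s^k/2}{\eta}\right]\\&\le Mr_k^2\left[(1-\beta)\frac{\nu_k-\nu_{k+1}}{\nu_k}+\frac\beta m\sum_i\frac{\eta_{i,k}-\eta_{i,k+1}}{\eta_{i,k}}\right]\\&\le Mr_k^2\log\frac{E_k}{E_{k+1}}.\end{aligned}$$

The second inequality uses $\lambda_i^k/\eta\le1/\eta_{i,k}$, and the third uses $1-1/t\le\log t$. The final bound also holds when $\langle d^k,X\rangle\le0$. Consequently,

$$r_{k+1}^2=r_k^2+2\langle d^k,X\rangle+\|d^k\|^2\le r_k^2\,(E_k/E_{k+1})^M+\|d^k\|^2 .$$

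Multiplying by $E_{k+1}^M$, summing over $k$ and using (6), we get

$$r_N^2E_N^M\le E_1^M(r_1^2+e_1)\le\kappa E_1^M .$$

The claim follows from $E_1/E_N\le\kappa^2/e_N$. □

We can now prove the convergence rate.

**Theorem 3.1.** *Under Assumption 2.1, the iterates of Algorithm 2.1 satisfy*

$$\min_i\{F_i(x^N)-F_i(z)\}\le\frac{2\kappa^3a\|x^0-z\|^2}{N^{\alpha_m(\kappa)}}\quad\text{for all } z\in\operatorname{dom}F,\ N\ge1 .$$

*If Assumption 2.2 also holds, then*

$$w(x^N)\le\frac{2\kappa^3aR}{N^{\alpha_m(\kappa)}}.$$

*Proof.* We may suppose that $a=1$ and $e_N>0$, so that $z\ne x^0$. Replacing $F_i$ and $h_i^k$ by $r_0^{-2}F_i(r_0\,\cdot)$ and $r_0^{-2}h_i^k(r_0\,\cdot)$, we may also suppose that $r_0=1$.

For $0\le k<N$, Lemma 3.2 gives $e_k-e_{k+1}\ge\|d^k\|^2$ and $e_{k+1}\le\kappa\|d^k\|r_{k+1}$. Applying Lemma 3.3 with $k+1$ in place of $N$, we obtain

$$e_k-e_{k+1}\ge\frac{e_{k+1}^2}{\kappa^2r_{k+1}^2}\ge\frac{e_{k+1}}{\kappa}\Big(\frac{e_{k+1}}{\kappa^2}\Big)^{1+M}. \tag{8}$$

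Let $y_k:=(\kappa^2/e_k)^{1+M}$. Then $y_{k+1}\ge1$, and (8) implies

$$\frac{y_{k+1}}{y_k}\ge\frac{e_k}{e_{k+1}}\ge1+\frac1{\kappa y_{k+1}}.$$

Hence $y_{k+1}-y_k\ge1/(\kappa+1/y_{k+1})\ge1/(2\kappa)$. It follows that $y_N\ge N/(2\kappa)$, that is,

$$e_N\le\kappa^2(2\kappa/N)^\alpha\le2\kappa^3N^{-\alpha}.$$

For the second assertion, take $y$ with $F(y)<F(x^N)$. Then $y\in\Omega$. By Assumption 2.2, for every $\varepsilon>0$ there is $z$ with $F(z)\le F(y)$ and $\|z-x^0\|^2\le R+\varepsilon$. Apply the first assertion to $z$, let $\varepsilon\to0$, and take the supremum over $y$. □

**Remark 3.1.** Two additional hypotheses restore the order $1/N$. If $\Omega$ is bounded, the first inequality in (8) gives this order with a constant proportional to $(\operatorname{diam}\Omega)^2$. If all kernels coincide, the three-point identity telescopes as in [3] and gives $w(x^N)\le bR/(2N)$. In particular, the latter holds for the fixed-metric method with one objective.

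## 4 Lower bounds for the convergence rate

In this section, we construct problems whose iterates spiral away from the unique solution while all objectives decrease.

### 4.1 Tools for the constructions

Here $m=\infty$ is allowed in (2). Constants in $O(\cdot)$ depend only on $m$ and $\kappa$. Put

$$\gamma:=\frac{1-\alpha}2,\qquad\chi:=\frac{\sigma\alpha-1}{2(\theta\sigma+1-\theta)},\qquad Z:=2(1-\theta)\chi=\Big(1-\frac1m\Big)\chi .$$

Since $\sigma\alpha-1=(\sigma^2-1)/(\sigma^2+1)\in(0,1)$, we have $\chi>0$ and $0\le Z\le\chi<1/2$. Moreover,

$$\sigma(\alpha+Z)-(1+Z)=2\sigma\chi,\qquad(\kappa+1)\sigma(\alpha+Z)=(\sigma^2+\kappa)(1+Z). \tag{9}$$

The first identity follows by substitution. The second is equivalent to

$$Z(\sigma-1)(\kappa-\sigma)=(\sigma\alpha-1)(\sigma^2-\kappa).$$

This holds because (4) gives $\kappa-\sigma=(\sigma-1)(\theta\sigma+1-\theta)$ and $\sigma^2-\kappa=(1-\theta)(\sigma-1)^2\ge0$.

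Both constructions will produce steps of the following form. We write $\epsilon_k:=k^{-1/2}$ and $U_k:=\gamma k^{2\gamma-2}$.

**Lemma 4.1.** *Suppose that vectors $d^k,q^k$ and numbers $\Lambda_k$ satisfy*

$$\begin{aligned}\|d^k\|^2/U_k&=(1+\epsilon_k)(1+Z)+\epsilon_kZ+O(1/k),\\ \langle q^k,d^k\rangle/U_k&=\sigma\big[(1+\epsilon_k)(\alpha+Z)+\epsilon_k/2\big]+O(1/k),\\ \|q^k\|^2/U_k&=\sigma^2(1+Z)+O(1/k),\\ \Lambda_k/U_k&=\sigma\chi(1+\epsilon_k)+O(1/k).\end{aligned} \tag{10}$$

*Then, with $p^k:=q^k-d^k$, we have for all sufficiently large $k$*

$$\|p^k\|^2<\rho\langle p^k,d^k\rangle,\qquad\Lambda_k\le\tfrac12\langle p^k,d^k\rangle. \tag{11}$$

*Proof.* Inserting (10) and using (9), we find

$$\begin{aligned}\rho\langle p^k,d^k\rangle-\|p^k\|^2&=(\kappa+1)\langle q^k,d^k\rangle-\|q^k\|^2-\kappa\|d^k\|^2\\&=U_k\Big[\epsilon_k\Big(\sigma^2+(\sigma^2-\kappa)Z+\frac{(\kappa+1)\sigma}2\Big)+O(1/k)\Big],\\ \langle p^k,d^k\rangle-2\Lambda_k&=U_k\big[\epsilon_k(\sigma/2-Z)+O(1/k)\big].\end{aligned}$$

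Both coefficients of $\epsilon_k$ are positive, and $\epsilon_k$ dominates $1/k$. □

The next lemma turns prescribed values into convex objectives.

**Lemma 4.2.** *Let $x^j$, $j\in J$, be finitely many points of a Hilbert space, and let $c_{ij}>0$. On the span of these points, define*

$$F_i(x):=\min\Big\{\sum_j\pi_jc_{ij}\ \Big|\ \pi\ge0,\ \sum_j\pi_j\le1,\ \sum_j\pi_jx^j=x\Big\},$$

*where $\min\emptyset=\infty$. Then the following hold.*

1. *The $F_i$ are polyhedral convex functions with a common compact domain. We have $X^*=\{0\}$ and $w=\min_iF_i$ on this domain. For any starting point in it, Assumption 2.2 holds with $R$ equal to the squared norm of that point.*
2. *If $\langle v,x^j\rangle\le c_{ij}$ for all $j$, with equality for $j=k$, then $F_i(x^k)=c_{ik}$. The projection of $v$ onto the span is then a subgradient of $F_i$ at $x^k$.*
3. *If the points are linearly independent, then $F_i(x^j)=c_{ij}$ for all $j$.*

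*Proof.* Each $F_i$ is the value function of a linear program, with domain $\operatorname{conv}(\{0\}\cup\{x^j\})$. It vanishes at $0$ and is positive elsewhere. This gives statement 1.

In statement 2, we have $F_i\ge\langle v,\cdot\rangle$ and $F_i(x^k)\le c_{ik}=\langle v,x^k\rangle$, which proves both claims. In statement 3, the feasible $\pi$ is unique. □

Finally, we need a curve that keeps turning into new directions. In $\mathcal H:=L^2(\mathbf R)$, let $\phi(t)$ be the function $\zeta\mapsto(2/\pi)^{1/4}e^{-(\zeta-t)^2}$. The curve $\phi$ is smooth with bounded derivatives, and its points are linearly independent. The vectors $\phi(t)$ and $\phi'(t)$ are orthonormal, and

$$\langle\phi(t),\phi(t+\tau)\rangle=e^{-\tau^2/2},\qquad\langle\phi'(t),\phi(t+\tau)\rangle=\tau e^{-\tau^2/2}. \tag{12}$$

Given $\omega>0$, define for $t>0$

$$\phi_t:=\phi(\omega\log t),\qquad\phi_t':=\phi'(\omega\log t),\qquad v_t:=\sigma t^{\gamma-1}(\gamma\phi_t-\omega\phi_t').$$

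With $\tau=\omega\log(\bar t/t)$, (12) and the inequality $1-x\le e^{-x}$ give

$$\langle v_t,\phi_{\bar t}\rangle=\sigma t^{\gamma-1}(\gamma-\omega\tau)e^{-\tau^2/2}\le\sigma\gamma\,t^{\gamma-1}(\bar t/t)^{-\omega^2/\gamma} \tag{13}$$

for all $t,\bar t>0$. Equality holds when $\bar t=t$.

### 4.2 Proximal gradient methods with variable metrics

The next theorem shows that the order in Theorem 3.1 is optimal for every $m$ and $\kappa$.

**Theorem 4.1.** *Let $m$ be finite and $0<a<b$. There is $c=c(m,\kappa)>0$ with the following property. For every $N\ge1$, there exist a problem (1) with $n\le N+1$, $f_i=0$ and polyhedral convex $g_i$, a point $x^0$, and matrices $aI\preceq B_i^k\preceq bI$, such that $X^*=\{0\}$, $R=\|x^0\|^2>0$, and Algorithm 2.1 satisfies*

$$w(x^N)\ge\frac{c\,aR}{N^{\alpha_m(\kappa)}}.$$

*Proof.* By scaling, let $a=1$. Take $\omega^2:=\gamma(1-\gamma)$.

*The space.* For $x=(x_1,\dots,x_m)\in\mathcal H^m$, let $\bar x$ be the mean of its components. Equip $\mathcal H^m$ with the inner product

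$$\langle x,y\rangle:=\langle\bar x,\bar y\rangle+\frac1\chi\sum_{i=1}^m\langle x_i-\bar x,y_i-\bar y\rangle .$$

For $v\in\mathcal H$, let $T_iv\in\mathcal H^m$ have components $(T_iv)_j:=(1+\chi(\delta_{ij}-1/m))v$, where $\delta_{ij}$ is the Kronecker symbol. Then

$$\langle T_iv,x\rangle=\langle v,x_i\rangle,\qquad\|T_iv\|^2=(1+Z)\|v\|^2. \tag{14}$$

*The points and values.* Let $i(k)\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$. This objective will determine step $k$. Put

$$\Delta_i^k:=\chi\big(\delta_{i,i(k)}-1/m\big),\qquad\xi_i^k:=\sum_{j=0}^{k-1}\Delta_i^j .$$

Then $|\xi_i^k|\le\chi<1/2$, $\Delta_{i(k)}^k=Z$, $\sum_i\Delta_i^k=0$ and $\sum_i(\Delta_i^k)^2=\chi Z$. For $k\ge1$, define $x^k\in\mathcal H^m$, $c_{ik}>0$ and $v_i^k\in\mathcal H^m$ by

$$\begin{aligned}x_i^k&:=(1+\epsilon_k)(k-\xi_i^k)^\gamma\,\phi_{k+\xi_i^k},\\ c_{ik}&:=\sigma\gamma(1+\epsilon_k)(k-\xi_i^k)^\gamma(k+\xi_i^k)^{\gamma-1},\\ v_i^k&:=T_iv_{k+\xi_i^k}.\end{aligned}$$

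For our choice of $\omega$, the right-hand side of (13) equals $\sigma\gamma\bar t^{\,\gamma-1}$. Hence

$$\langle v_i^k,x^j\rangle\le c_{ij}\ \text{ for all } j\ge1,\quad\text{with equality for } j=k. \tag{15}$$

*The steps.* Let $d^k:=x^{k+1}-x^k$ and $q^k:=-v_{i(k)}^{k+1}$. Regard the formulas for $x_i^k$ and $c_{ik}$ as smooth functions of $(k,\xi_i^k)$. Their second derivatives are $O(k^{\gamma-2})$ and $O(k^{2\gamma-3})$, respectively. Taylor's formula gives

$$\begin{aligned}d_i^k&=k^{\gamma-1}\Big[(1+\epsilon_k)\big(\gamma(1-\Delta_i^k)\phi_k+\omega(1+\Delta_i^k)\phi_k'\big)-\frac{\epsilon_k}2\phi_k+O(1/k)\Big],\\ q^k&=\sigma k^{\gamma-1}\,T_{i(k)}\big[-\gamma\phi_k+\omega\phi_k'+O(1/k)\big],\\ c_{ik}-c_{i,k+1}&=\sigma U_k\Big[(1+\epsilon_k)(\alpha+\Delta_i^k)+\frac{\epsilon_k}2+O(1/k)\Big].\end{aligned}$$

Note that $\gamma^2+\omega^2=\gamma$ and $\omega^2-\gamma^2=\gamma\alpha$. Up to $O(1/k)$, the mean of $d^k$ contributes $1+\epsilon_k$ to $\|d^k\|^2/U_k$, and the deviations from the mean contribute $(1+2\epsilon_k)Z$. This is the first line of (10). The second and third lines follow from (14). For each $i\ne i(k)$, the fourth line is satisfied by

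$$\Lambda_{ik}:=(c_{i(k),k}-c_{i(k),k+1})-(c_{ik}-c_{i,k+1}).$$

By Lemma 4.1, there is $k_0=k_0(m,\kappa)$ such that (11) holds for all $k\ge k_0$ and all these $\Lambda_{ik}$.

*The problem.* We number the iterations from $k_0$. Apply Lemma 4.2 with $J:=\{k_0,\dots,k_0+N\}$, and identify the span of the points isometrically with $\mathbf R^n$. Replace each $q^k$ by its projection onto this span. This leaves $\langle p^k,d^k\rangle$ unchanged and does not increase $\|p^k\|$, so (11) remains valid. By (15),

$$F_i(x^k)=c_{ik}\quad(k\in J),\qquad-q^k\in\partial F_{i(k)}(x^{k+1})\quad(k_0\le k<k_0+N).$$

Take $f_i:=0$, $g_i:=F_i$ and

$$B_{i(k)}^k:=I+\frac{p^k(p^k)^\top}{\langle p^k,d^k\rangle},\qquad B_i^k:=I\quad(i\ne i(k)).$$

By (11), all eigenvalues lie in $[1,\kappa]$. Since $B_{i(k)}^kd^k=q^k$, the point $x^{k+1}$ minimizes $\Psi_{i(k)}^k$. For $i\ne i(k)$, we have

$$\Psi_{i(k)}^k(x^{k+1})-\Psi_i^k(x^{k+1})=\tfrac12\langle p^k,d^k\rangle-\Lambda_{ik}\ge0 .$$

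Therefore $x^{k+1}$ also minimizes $\max_i\Psi_i^k$, and the algorithm generates the prescribed points. After $N$ iterations,

$$w(x^{k_0+N})=\min_ic_{i,k_0+N}\ge\frac{\sigma\gamma}2(k_0+N)^{-\alpha}\ge\frac{\sigma\gamma}{4k_0}N^{-\alpha}.$$

Since $R=\|x^{k_0}\|^2>0$ does not depend on $N$, the theorem follows. □

### 4.3 Proximal gradient methods with a fixed metric

Now let $B_i^k=\ell I$. The kernels $\frac\ell2\|\cdot\|^2-f_i$ no longer depend on $k$, but they still depend on $i$. We show that this is enough to attain the smallest exponent in (2). Each objective determines one step, and its kernel acts as the Euclidean one in all later steps.

**Theorem 4.2.** *Let $\underline L<\overline L<\ell$, $a:=\ell-\overline L$ and $\kappa:=(\ell-\underline L)/(\ell-\overline L)$. There is $c=c(\kappa)>0$ with the following property. For every $N\ge1$, there exist a problem (1) with $m=N$, $n=N+1$, polyhedral convex $F_i$ and $f_i\in\mathcal K(\underline L,\overline L)$, and a point $x^0$, such that $X^*=\{0\}$, $R=\|x^0\|^2>0$, and Algorithm 2.1 with $B_i^k=\ell I$ satisfies*

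$$w(x^N)\ge\frac{c\,aR}{N^{\alpha_\infty(\kappa)}}.$$

*The functions $g_i+\frac{\overline L}2\|\cdot\|^2$ are closed and convex. In particular, the $g_i$ are convex if $\overline L\le0$.*

*Proof.* We use the constants of Sect. 4.1 for $\theta=1/2$, so that $\alpha=\alpha_\infty(\kappa)$ and $Z=\chi$. We first construct an instance of (3) with fixed kernels $h_i\in\mathcal K(1,\kappa)$.

*The points.* Take $\omega^2:=\gamma(1-\gamma+Z)$. In $\mathcal H$, define

$$r_k:=(1+\epsilon_k)k^\gamma,\qquad x^k:=r_k\phi_k,\qquad c_k:=\sigma\gamma r_kk^{\gamma-1},\qquad q^k:=-v_{k+1},$$

and let $d^k:=x^{k+1}-x^k$ and $p^k:=q^k-d^k$. Taylor's formula gives

$$\begin{aligned}d^k&=k^{\gamma-1}\big[(1+\epsilon_k)(\gamma\phi_k+\omega\phi_k')-\tfrac{\epsilon_k}2\phi_k+O(1/k)\big],\\ q^k&=\sigma k^{\gamma-1}\big[-\gamma\phi_k+\omega\phi_k'+O(1/k)\big],\\ c_k-c_{k+1}&=\sigma U_k\big[(1+\epsilon_k)\alpha+\tfrac{\epsilon_k}2+O(1/k)\big].\end{aligned}$$

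Now $\gamma^2+\omega^2=\gamma(1+Z)$ and $\omega^2-\gamma^2=\gamma(\alpha+Z)$. Thus (10) holds with $\Lambda_k:=\langle q^k,d^k\rangle-(c_k-c_{k+1})$. For large $k$, Lemma 4.1 yields

$$\|p^k\|^2<\rho\langle p^k,d^k\rangle,\qquad c_k-c_{k+1}\ge\tfrac12\langle q^k,d^k\rangle+\tfrac12\|d^k\|^2. \tag{16}$$

Since $\omega^2/\gamma\ge1-\gamma$, (13) also gives

$$\langle-q^k,x^j\rangle\le c_j\ \text{ for } j\ge k+1,\quad\text{with equality for } j=k+1. \tag{17}$$

*A half-space containing all later points.* We claim that, for large $k$,

$$\langle p^k,x^j-x^{k+1}\rangle\ge0\quad\text{for all } j\ge k+1. \tag{18}$$

Put $\tau:=\omega\log(j/(k+1))\ge0$ and $\delta:=\omega\log((k+1)/k)$. By (12) and $e^{-\delta\tau}\ge1-\delta\tau$,

$$\begin{aligned}\langle d^k,\phi_j\rangle&=e^{-\tau^2/2}\big(r_{k+1}-r_ke^{-\delta^2/2}e^{-\delta\tau}\big)\\&\le e^{-\tau^2/2}\big(\langle d^k,\phi_{k+1}\rangle+\tau\langle d^k,\phi_{k+1}'\rangle\big).\end{aligned}$$

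With $q^k$ in place of $d^k$, the first and last expressions are equal, since $q^k$ lies in the span of $\phi_{k+1}$ and $\phi_{k+1}'$. Hence

$$\langle-p^k,\phi_j\rangle\le e^{-\tau^2/2}(P_0-P_1\tau),$$

where

$$\begin{aligned}P_0&:=\langle-p^k,\phi_{k+1}\rangle=k^{\gamma-1}\big((\sigma+1)\gamma+o(1)\big),\\ P_1&:=\langle p^k,\phi_{k+1}'\rangle=k^{\gamma-1}\big((\sigma-1)\omega+o(1)\big).\end{aligned}$$

These numbers do not depend on $j$. By (9), $(\sigma-1)\omega^2-(\sigma+1)\gamma^2=2\sigma\gamma\chi>0$. Therefore $P_0>0$ and $P_1/P_0\ge\gamma/\omega$ for large $k$. Using $r_j\le r_{k+1}e^{\gamma\tau/\omega}$, we conclude that

$$\langle-p^k,x^j\rangle\le r_jP_0e^{-\tau P_1/P_0}\le r_{k+1}P_0=\langle-p^k,x^{k+1}\rangle .$$

This is (18).

*The kernels.* Fix $k_0=k_0(\kappa)$ such that (16) and (18) hold for $k\ge k_0$. Identify the span of $x^{k_0},\dots,x^{k_0+N}$ with $\mathbf R^{N+1}$. Replace each $q^k$ by its projection onto this span, which preserves (16)–(18) for the indices in use.

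Index the objectives by $i\in\{k_0,\dots,k_0+N-1\}$ and define

$$h_i(x):=\frac12\|x\|^2+\int_0^{\langle p^i,x-x^i\rangle}\min\Big\{1,\max\Big\{0,\frac{t}{\langle p^i,d^i\rangle}\Big\}\Big\}\,dt .$$

The integral is a convex function of $x$ whose gradient has Lipschitz constant $\|p^i\|^2/\langle p^i,d^i\rangle\le\rho$. Hence $h_i\in\mathcal K(1,\kappa)$. Direct calculation gives

$$\nabla h_i(x^{i+1})-\nabla h_i(x^i)=q^i,\qquad D_{h_i}(x^{i+1},x^i)=\tfrac12\langle q^i,d^i\rangle. \tag{19}$$

By (18), the integral is affine on a half-space containing every $x^j$ with $j>i$. Thus

$$D_{h_i}(x^{k+1},x^k)=\tfrac12\|d^k\|^2\quad\text{for } k>i. \tag{20}$$

*The objectives.* Set $c_{ij}:=c_j$ for $j>i$, and $c_{ii}:=c_{i+1}+\langle q^i,d^i\rangle=\langle-q^i,x^i\rangle$. For $j=i-1,\dots,k_0$, set recursively

$$c_{ij}:=\max\Big\{\langle-q^i,x^j\rangle,\ \ c_{i,j+1}+\tfrac12\langle q^j,d^j\rangle+D_{h_i}(x^{j+1},x^j)\Big\}. \tag{21}$$

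These numbers are positive. Let $F_i$ be given by Lemma 4.2. Then $F_i(x^j)=c_{ij}$, and (17) and (21) imply $-q^i\in\partial F_i(x^{i+1})$.

Consider step $k$. By (19), $x^{k+1}$ minimizes $\Psi_k^k$, with value $-\frac12\langle q^k,d^k\rangle$. No other $\Psi_i^k(x^{k+1})$ exceeds this value. For $i>k$ this follows from (21), and for $i<k$ from (16) and (20). Hence (3) generates the prescribed points, and

$$w(x^{k_0+N})=c_{k_0+N}\ge\sigma\gamma(k_0+N)^{-\alpha},\qquad R=r_{k_0}^2 .$$

*The splitting.* Finally, take $aF_i$ as the objectives and put

$$f_i:=\tfrac\ell2\|\cdot\|^2-ah_i\in\mathcal K(\underline L,\overline L),\qquad g_i:=aF_i-f_i .$$

The kernels of Algorithm 2.1 are then $ah_i$. The iterates are unchanged and $w$ is multiplied by $a$. Moreover,

$$g_i+\tfrac{\overline L}2\|\cdot\|^2=aF_i+a\big(h_i-\tfrac12\|\cdot\|^2\big)$$

is closed and convex. □

By Theorem 3.1 and the inequality $\alpha_m>\alpha_\infty$, the order in Theorem 4.2 is exact uniformly in $m$ and $n$. We finish with its consequences for the setting of [15, 17], where the $g_i$ are convex.

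**Corollary 4.1.** *Fix $L,\ell>0$. Consider problems in which $F_i$ and $g_i$ are closed, proper and convex, $\nabla f_i$ is $L$-Lipschitz, and Assumption 2.2 holds with $R>0$. For Algorithm 2.1 with $B_i^k=\ell I$, let $W_N$ be the supremum of $w(x^N)/(\ell R)$ over these problems and all $m,n$.*

1. *If the class is restricted to concave $f_i$, then*

$$W_N=\Theta\big(N^{-\alpha_\infty(1+L/\ell)}\big).$$

*The same holds for the two methods with line searches [15, Algorithms 5.1 and 5.2], when backtracking starts from the unit step.*

2. *Without that restriction, if $\ell>L$, there are $c,C>0$ depending only on $L/\ell$ such that*

$$c\,N^{-\alpha_\infty(1+L/\ell)}\le W_N\le C\,N^{-\alpha_\infty((\ell+L)/(\ell-L))}.$$

*Proof.* Both lower bounds follow from Theorem 4.2 with $\underline L=-L$ and $\overline L=0$. The upper bounds follow from Theorem 3.1 with $(a,b)=(\ell,\ell+L)$ and $(a,b)=(\ell-L,\ell+L)$, respectively.

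For the line searches, let

$$\psi:=\max_i\{\langle\nabla f_i(x^k),d^k\rangle+g_i(x^k+d^k)-g_i(x^k)\}\le0 .$$

Concavity of $f_i$ gives $F_i(x^k+d^k)\le F_i(x^k)+\psi$ for all $i$. This implies both acceptance tests of [15] at the unit step, so the iterates are those of Algorithm 2.1. □

In particular, the convexity of the $f_i$, which is used in the proof of the bound $\ell R/(2N)$ in [17, Theorem 5.2], cannot be omitted from that result.

## 5 Conclusion

We determined the dimension-independent worst-case order of the multiobjective proximal gradient method for convex objectives and kernels with condition number at most $\kappa$. With variable metrics, the order is $RN^{-\alpha_m(\kappa)}$ for each $m$. With a fixed metric, arbitrarily many objectives and only the sums $F_i$ required to be convex, it is $RN^{-\alpha_\infty(\kappa)}$. In both cases, the upper and lower bounds differ by a factor independent of $N$.

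Two questions about the fixed-metric method remain open. The first is its exact exponent for a prescribed $m\ge2$, which by Theorem 3.1 is at least $\alpha_m(\kappa)$. The second is its exact exponent when the $g_i$ must be convex and the $f_i$ may have curvature of both signs. In that case, Corollary 4.1 places the loss in the exponent between $(1/8+o(1))(L/\ell)^2$ and $(1/2+o(1))(L/\ell)^2$ as $L/\ell\to0$.

## References

[1] Ansary, M. A. T.: A Newton-type proximal gradient method for nonlinear multi-objective optimization problems, *Optimization Methods and Software*, Vol. 38 (2023), 570–590.

[2] Bonettini, S., Loris, I., Porta, F. and Prato, M.: Variable metric inexact line-search-based methods for nonsmooth optimization, *SIAM Journal on Optimization*, Vol. 26 (2016), 891–921.

[3] Chen, G. and Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM Journal on Optimization*, Vol. 3 (1993), 538–543.

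[4] Combettes, P. L. and Vũ, B. C.: Variable metric forward–backward splitting with applications to monotone inclusions in duality, *Optimization*, Vol. 63 (2014), 1289–1318.

[5] DeVore, R. A. and Temlyakov, V. N.: Some remarks on greedy algorithms, *Advances in Computational Mathematics*, Vol. 5 (1996), 173–187.

[6] Fliege, J., Graña Drummond, L. M. and Svaiter, B. F.: Newton's method for multiobjective optimization, *SIAM Journal on Optimization*, Vol. 20 (2009), 602–626.

[7] Fliege, J. and Svaiter, B. F.: Steepest descent methods for multicriteria optimization, *Mathematical Methods of Operations Research*, Vol. 51 (2000), 479–494.

[8] Klusowski, J. M. and Siegel, J. W.: Sharp convergence rates for matching pursuit, arXiv:2307.07679, 2023.

[9] Lee, C.-P. and Wright, S. J.: Inexact successive quadratic approximation for regularized optimization, *Computational Optimization and Applications*, Vol. 72 (2019), 641–674.

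[10] Miyazaki, Y., Ito, M. and Yagishita, S.: A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization, arXiv:2608.02201, 2026.

[11] Nesterov, Y.: *Introductory Lectures on Convex Optimization*, Kluwer Academic Publishers, Boston, 2004.

[12] Rockafellar, R. T.: *Convex Analysis*, Princeton University Press, Princeton, 1970.

[13] Salzo, S.: The variable metric forward-backward splitting algorithm under mild differentiability assumptions, *SIAM Journal on Optimization*, Vol. 27 (2017), 2153–2181.

[14] Sampaio, P. R.: Complexity bounds for smooth multiobjective optimization, arXiv:2509.13550, 2025.

[15] Tanabe, H.: *Merit functions for multiobjective optimization and convergence rates analysis of multiobjective proximal gradient methods*, Master's thesis, Kyoto University, 2019.

[16] Tanabe, H., Fukuda, E. H. and Yamashita, N.: Proximal gradient methods for multiobjective optimization and their applications, *Computational Optimization and Applications*, Vol. 72 (2019), 339–361.

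[17] Tanabe, H., Fukuda, E. H. and Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method, *Optimization Letters*, Vol. 17 (2023), 333–350.

[18] Taylor, A. B., Hendrickx, J. M. and Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Mathematical Programming*, Vol. 161 (2017), 307–345.
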